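# A SHORT PROOF OF THE CONVERGENCE OF REDUCED EMPIRICAL AND QUANTILE PROCESSES IN THE NON-I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

Shorack (1973) showed that, for row independent rv's with continuous df's, the interpolated reduced empirical processes are relatively compact, and that they converge exactly when their covariance functions converge pointwise. We derive this theorem, and its companion for quantile processes, from one inequality. The inequality is proved by viewing the largest increment of the process as the workload of a queue and deleting one observation at a time. Its proof needs only the theorems of Fubini and Taylor; it uses no chaining, symmetrization, martingale or earlier maximal inequality.

*Key words and phrases.* Non-i.i.d. empirical processes, relative compactness, reflected process, leave-one-out argument.

## 1. Notation and results

For each $n\ge1$ take independent rv's $\alpha_{n1},\dots,\alpha_{nn}$ with continuous df's $F_{n1},\dots,F_{nn}$. Put $F_n=n^{-1}\sum_1^nF_{ni}$ and $\beta_{ni}=F_n(\alpha_{ni})$, and write $G_{ni}$ for the df of $\beta_{ni}$. Because $F_n$ carries an rv with df $F_n$ into a uniform rv,

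$$\sum_{i=1}^nG_{ni}(t)=nt\qquad\text{for }0\le t\le1.\tag{1.1}$$

In particular each $G_{ni}$ is continuous, and $G_{ni}=F_{ni}\circ F_n^{-1}$ on $(0,1)$, inverses being left continuous. With probability one the $\beta_{ni}$ in each row are distinct and lie in $(0,1)$. We discard the exceptional null set throughout.

Write $G_n$ for the empirical df of $\beta_{n1},\dots,\beta_{nn}$, and set $G_n^{-1}(0)=0$. The *reduced empirical* and *reduced quantile processes* on $[0,1]$ are

$$X_n(t)=n^{1/2}[G_n(t)-t]\qquad\text{and}\qquad Y_n(t)=n^{1/2}[G_n^{-1}(t)-t].$$

By (1.1), $X_n$ has mean 0 and covariance function

$$K_n(s,t)=s\wedge t-n^{-1}\sum_{i=1}^nG_{ni}(s)G_{ni}(t).$$

Let $\bar X_n$ be the polygon that interpolates $X_n$ at $0$, at $1$ and at the $\beta_{ni}$. We write $\rho$ for the supremum distance, $C$ for the continuous functions on $[0,1]$, and $\Rightarrow$ for weak convergence on $(C,\rho)$. The two theorems and the corollary are those of Shorack (1973), with his numbering.

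**THEOREM 1.** *Every array of row independent rv's with continuous df's has the following properties.*

(i) *$\rho(X_n,\bar X_n)\le n^{-1/2}$, and the sequence $\bar X_n$ is relatively compact on $(C,\rho)$.*

(ii) *Suppose that, for some function $K$,*

$$K_n(s,t)\to K(s,t)\qquad\text{for all }0\le s,t\le1.\tag{1.2}$$

*Then $\bar X_n\Rightarrow X$, where $X$ is a centered normal process with continuous paths and covariance function $K$.*

(iii) *Suppose that the finite dimensional distributions of $X_n$ converge to those of a process $X$. Then $X$ is normal, and (1.2) holds with $K$ its covariance function.*

**THEOREM 2.** *Given continuous df's $F_{ni}$ satisfying (1.2), one can realize a row independent array with these df's and the process $X$ of Theorem 1(ii) on one probability space in such a way that, at every point of the space,*

$$\rho(X_n,X)\to0\qquad\text{and}\qquad\rho(Y_n,-X)\to0.$$

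*In addition, each moment $E[X_n(t_1)^{m_1}\cdots X_n(t_k)^{m_k}]$ with nonnegative integer exponents tends to the same moment of $X$.*

**COROLLARY 1.** *If the $F_{ni}$ are continuous and $\max_{i,j}\rho(F_{ni},F_{nj})\to0$, then Theorem 2 applies and $X$ is a Brownian bridge.*

All of these will follow from one estimate.

**LEMMA 1.** *For any array as in Theorem 1, if $0\le a<b\le1$ and $n(b-a)\ge1$, then*

$$E\cosh\Big[(b-a)^{-1/2}\sup_{a\le s\le b}|X_n(b)-X_n(s)|\Big]\le8.\tag{1.3}$$

**REMARK 1.** The difficulty in Theorem 1 lies in passing from single increments to a supremum. Koul (1970) does this with the fluctuation inequalities of Billingsley (1968). Shorack (1973) computes fourth moments, introduces a second interpolation, bounds its increments and its distance from $X_n$, and then applies a moment criterion for relative compactness.

The shortest earlier route known to us is symmetrization, which Marcus and Zinn (1984) use for non-i.i.d. empirical processes. There one introduces an independent copy of the sample and random signs, conditions on the observations and sorts them, applies Lévy's maximal inequality, and averages a bound for the resulting random walk over its random length. Alternatively, Le Cam's lemma (see Section 3.5 of van der Vaart and Wellner (1996)) transfers the problem to a Poisson process, for which a maximal inequality is still needed. The short proof of Marckert (2008) treats the i.i.d. case and rests on the invariance principle for random walks.

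Bounds like (1.3) are thus available by other means, and our contribution is the proof. It works with the original sample alone and computes no moments of sums. It also obtains the supremum directly, without quoting an inequality that already contains one. The same lemma replaces the separate moment bounds used by Shorack for Theorem 1(iii) and Theorem 2.

**REMARK 2.** The ingredients of the proof have a history. The process $W$ below is the workload process of queueing theory; see Lindley (1952) and Takács (1955). For a Poisson process, (2.2) is an equality by the formula of Mecke (1967), and deleting one summand is the device of Chen (1975).

The closest arguments that we know are those of Matuła (1992) and Shao (2000), who bound maximal partial sums of negatively associated rv's by means of Lindley's recursion. Our step (2.2) takes the place of their negative association hypothesis. For negative association of point processes and comparison with the Poisson case, see Last and Szekli (2019). None of these results is used here. Once Lemma 1 is proved the deductions are standard, and those of Theorem 1(ii), Theorem 2 and Corollary 1 follow Shorack (1973).

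## 2. Proofs

**PROOF OF LEMMA 1.** We write $\beta_i$ for $\beta_{ni}$, and $N(s,t]$ for the number of $\beta_i$ in $(s,t]$. Let $h=\pm[n(b-a)]^{-1/2}$, so that $|h|\le1$, and define

$$W(t)=\sup_{a\le s\le t}h\,\{N(s,t]-n(t-s)\}\qquad\text{for }a\le t\le b.$$

Then $W(a)=0$ and $0\le W\le n$. The argument of $\cosh$ in (1.3) is the larger of the two values of $W(b)$ given by the two signs of $h$. So it is enough to prove $E\cosh W(b)\le4$ for each sign. Put

$$\varphi(w)=\cosh(w^+)\qquad\text{and}\qquad\psi(w)=\varphi(w+h)-\varphi(w).$$

The function $\varphi$ is convex and continuously differentiable.

*Step 1. Follow the path.* If $(t,u]$ contains no observation, splitting the supremum at $t$ gives $W(u)=[W(t)-nh(u-t)]^+$. At an observation, $W(\beta_i)=[W(\beta_i-)+h]^+$. Neither $\varphi$ nor $\varphi'$ is affected by taking the positive part of its argument. Hence $\varphi(W)$ has derivative $-nh\varphi'(W)$ between observations, and it jumps by $\psi(W(\beta_i-))$ at $\beta_i$. That is,

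$$\varphi(W(t))=1+\sum_{a<\beta_i\le t}\psi(W(\beta_i-))-nh\int_a^t\varphi'(W(s))\,ds.\tag{2.1}$$

*Step 2. Delete one observation.* Define $W_i$ in the same way as $W$, but without counting $\beta_i$ in $N$. Then $W_i$ is independent of $\beta_i$, and $W_i(\beta_i-)=W(\beta_i-)$.

If $h>0$, then $W_i\le W$ and, by convexity of $\varphi$, the function $\psi$ is nondecreasing. If $h<0$, then $W_i\ge W$ and $\psi$ is nonincreasing. In both cases $\psi(W_i)\le\psi(W)$. By Fubini's theorem and (1.1),

$$\begin{aligned}
E\sum_{a<\beta_i\le t}\psi(W(\beta_i-))&=\sum_{i=1}^n\int_a^tE\psi(W_i(s-))\,dG_{ni}(s)\\
&\le\sum_{i=1}^n\int_a^tE\psi(W(s-))\,dG_{ni}(s)=n\int_a^tE\psi(W(s))\,ds.
\end{aligned}\tag{2.2}$$

*Step 3. Expand.* Let $w\ge0$. We have $\varphi(w+h)\le\cosh(w+h)$, and every derivative of $\cosh$ at $w$ lies between $0$ and $\cosh w=\varphi(w)$. Taylor's series therefore gives

$$\psi(w)-h\varphi'(w)\le\varphi(w)\sum_{k\ge2}\frac{|h|^k}{k!}\le(e-2)h^2\varphi(w)\le\tfrac34h^2\varphi(w).\tag{2.3}$$

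Let $\mu=\sup_{a\le t\le b}E\varphi(W(t))$, which is finite. Taking expectations in (2.1) and using (2.2) and (2.3), we get

$$\mu\le1+\tfrac34\,nh^2(b-a)\,\mu=1+\tfrac34\mu.$$

Thus $\mu\le4$. $\square$

**PROOF OF THEOREM 1.** (i) Between consecutive interpolation points $X_n$ is linear, and its jumps have size $n^{-1/2}$. Hence $\rho(X_n,\bar X_n)\le n^{-1/2}$.

Write $\omega(x,\delta)=\sup_{|s-t|\le\delta}|x(s)-x(t)|$. Since $\bar X_n(0)=0$, the Arzelà–Ascoli and Prohorov theorems (Billingsley (1968), Theorems 8.2 and 6.1) give relative compactness provided that

$$\lim_{m\to\infty}\limsup_{n\to\infty}P\big(\omega(\bar X_n,1/m)\ge4\epsilon\big)=0\qquad\text{for every }\epsilon>0.\tag{2.4}$$

Let

$$D_{nm}=\max_{1\le j\le m}\ \sup_{(j-1)/m\le s\le j/m}|X_n(j/m)-X_n(s)|.$$

Two points at distance at most $1/m$ lie in the same or in adjacent intervals of this partition. Therefore $\omega(\bar X_n,1/m)\le3D_{nm}+2n^{-1/2}$. For $n\ge m$, Lemma 1 and Markov's inequality give

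$$P(D_{nm}\ge\epsilon)\le\frac{8m}{\cosh(\epsilon m^{1/2})}.$$

The right side tends to $0$ as $m\to\infty$, which proves (2.4).

(ii) The vector $(X_n(t_1),\dots,X_n(t_k))$ is a sum of independent centered vectors whose coordinates are bounded by $n^{-1/2}$. Its covariance matrix tends to $[K(t_i,t_j)]$. By Lindeberg's theorem it converges in distribution to the centered, possibly singular, normal law with that covariance matrix.

By (i), every subsequence of $\bar X_n$ has a further subsequence that converges weakly on $(C,\rho)$, and every such limit has these finite dimensional distributions. They determine a law on $C$. Hence all the limits have the same law, and the whole sequence converges.

(iii) Since $X_n(1)=0$, Lemma 1 with $a=0$ and $b=1$ gives

$$E\cosh\rho(X_n,0)\le8\qquad\text{for all }n.$$

Every product $X_n(t_1)^{m_1}\cdots X_n(t_k)^{m_k}$ is therefore uniformly integrable in $n$, and its expectation converges to the corresponding moment of $X$. In particular $X$ is centered, and $K_n$ converges pointwise to its covariance function. By (ii), $X$ is normal. $\square$

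**PROOF OF THEOREM 2.** Start with any row independent array having the given df's. Theorem 1(ii) applies, and convergence of the moments was shown in the proof of Theorem 1(iii).

By Skorokhod (1956, 3.1.1), weakly convergent laws on a complete separable metric space can be realized by almost surely convergent random elements. So there are copies $Z_n$ of $\bar X_n$, and a copy of $X$, with $\rho(Z_n,X)\to0$ almost surely. Enlarge their probability space by drawing a new $n$th row, for each $n$, from the regular conditional distribution of the original row given $\bar X_n=Z_n$. The new row has the same joint law as the old one, and its polygon is $Z_n$ almost surely. After removal of a null set, the new array satisfies

$$\rho(X_n,X)\le n^{-1/2}+\rho(Z_n,X)\to0$$

at every point.

Now fix a point of the space, and let $I$ be the identity on $[0,1]$. We have

$$Y_n+X_n\circ G_n^{-1}=n^{1/2}(G_n\circ G_n^{-1}-I),$$

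and the right side lies between $0$ and $n^{-1/2}$. Consequently

$$\rho(Y_n,-X\circ G_n^{-1})\le\rho(X_n,X)+n^{-1/2}\to0.$$

It follows that $\rho(Y_n,0)$ is bounded, so $G_n^{-1}=I+n^{-1/2}Y_n$ tends uniformly to $I$. As $X$ is uniformly continuous, $X\circ G_n^{-1}$ tends uniformly to $X$. Thus $\rho(Y_n,-X)\to0$. $\square$

**PROOF OF COROLLARY 1.** For $0<t<1$,

$$|G_{ni}(t)-t|=|(F_{ni}-F_n)(F_n^{-1}(t))|\le\max_{j,k}\rho(F_{nj},F_{nk})\to0.$$

So (1.2) holds with $K(s,t)=s\wedge t-st$, the covariance function of the Brownian bridge. $\square$
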